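# Hiding a Video Repository from Its Own Clicks: Differentially Private Online Learning with Optimal Repository Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vendors that cooperate in video recommendation see the clicks earned by one another's videos, and these clicks reveal what each vendor owns. Existing private bandit algorithms protect one reward or one user. They do not protect a video, which can influence every reward. We determine how large a repository must be to hide any one of its videos from a rival who chooses all contexts and sees all true clicks, while the vendor learns from those same clicks. For click functions in any finite class $F$, we show that $\tilde O(\log|F|/\varepsilon)$ videos suffice for $T$ rounds of $(\varepsilon,\delta)$-differential privacy, with regret $\tilde O(\sqrt T\log|F|)$ against any fixed top quantile of the repository. This size is optimal in the worst case. For $\alpha$-Hölder click functions in $d$ dimensions, we find a threshold at $\tilde\Theta(T^{d/(4\alpha+2d)}/\varepsilon)$ videos. Above it, the non-private minimax regret exponent is attainable. Below it, no algorithm is private, whatever its regret.

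**Index Terms.** Video recommendation, online learning, contextual bandits, differential privacy, repository privacy.

## I. Introduction

Video recommendation in online social networks can be shared among several service vendors. A vendor with nothing suitable for a user forwards the user's context to a neighbor, and then observes whether the neighbor's video was clicked. Zhou, Zhou, Wu and Jin [1] pointed out that this exposes a commercial secret. By forwarding well-chosen contexts, a curious vendor can work out what its neighbor's repository contains. They proposed to protect repositories with differential privacy [3].

Two challenges stand in the way. The first is the unit of privacy. The vendor-side guarantee in [1, Theorem 5] compares data sets that differ in one reward. Replacing a video changes the reward distribution every time that video is shown. Even if the vendor plays uniformly among $K$ videos, the click rate can shift by order $1/K$, which is visible after about $K^2$ rounds.

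The second challenge is that the vendor does not know the secret it must protect. To cancel the trace of a video, it needs that video's click probabilities. It can learn them only by showing the video, which leaves the trace. Adding noise to reported rewards does not help when the rival can watch its own users click.

In this paper, we overcome both challenges without altering any click. The vendor maintains a public target for the click probability. Each video receives a little *learning traffic*, at a rate that depends only on its own state and on public information. The remaining *cover traffic* steers the predicted click probability exactly to the target and is never used for learning. A video can then leak only through prediction errors and through corrections of the target. We show that both have small totals.

This paper makes the following contributions, where tildes hide logarithms of $K$, $T$ and $1/\delta$.

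- We give an algorithm that hides a whole video, for any class of click functions with a small cover (Theorem 1). For parametric classes, polylogarithmically many videos in $T$ suffice, in place of $\sqrt T$, and the regret is $\tilde O(\sqrt T)$.
- We prove that its repository size is optimal up to logarithms (Theorem 3). The size must be linear in $\log|F|$, although $\sqrt{\log|F|}$ records suffice for private query release from a database that can be read [12].
- For the Hölder model of [1], we determine the critical repository size $\tilde\Theta(T^{d/(4\alpha+2d)}/\varepsilon)$ (Theorems 2 and 4).

Section II reviews related work, and Section III collects background. Section IV formulates the problem. Section V presents and analyzes the algorithm, and Section VI refines it by partitioning the context space. Section VII proves the lower bounds. Section VIII concludes.

## II. Related Work

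Cooperative contextual bandits were developed by Tekin and van der Schaar [2], and [1] added the goal of repository privacy. Work on private bandits has concentrated on the data of one person. It runs from Mishra and Thakurta [4] and Shariff and Sheffet [5] to recent minimax rates [6] and general function approximation [7]; several definitions are compared in [8]. Applied to a video by group privacy, such guarantees degrade with the number of times it is shown.

Covert communication obeys a square-root law [9], which is analogous to the $K^2$ limit above. Covert and deceptive bandits [10], [11] hide the learner's activity or purpose from an observer. Here the observer receives exactly the rewards that the learner does, and the arms are the secret.

Our closest technical predecessor is private multiplicative weights [12], which has been extended to growing databases [13]. In these works, as in recent adaptive query release [14] and private prediction [15], the curator reads its data and chooses its outputs. Our vendor can do neither. We know of no earlier guarantee in this setting beyond the square-root law.

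**Table I. Comparison with prior work**

| Work | Protected unit | Observer sees | Curator reads the secret |
|---|---|---|---|
| [1], vendor side | One reward | Noisy rewards | Yes |
| [4]–[7] | One person | Actions or policies | Yes |
| [12]–[15] | One record | Answers chosen by the curator | Yes |
| This paper | One whole click function | All true clicks | No |

We borrow several tools. The algorithm uses the exponential mechanism [16], fixed share [17], inverse-gap weighting [18], and tempered posteriors with a decoupling step [19]. The privacy accounting is in the spirit of target charging [20] and privacy filters [21]. The proof of Lemma 8 follows the idea of [22], and Theorem 4 adapts the fingerprinting argument of [23], [24]. The new ingredients are the separation of learning from cover traffic, the steering rule, and the private tracking of posteriors that are themselves learned from the released data.

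## III. Backgrounds

Logarithms are natural. We write $a\lesssim b$ for $a\le Cb$. Constants depend only on the number $\kappa$ of Section IV and, for Hölder classes, on $d$ and $\alpha$.

### A. Differential Privacy

**Definition 1.** *Two laws satisfy $P\approx_{\varepsilon,\delta}P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and the same holds with $P$ and $P'$ exchanged.*

**Fact 1** (Concurrent composition [25]–[27]). *Take $n$ interactive $(\varepsilon_1,\delta_1)$-private mechanisms with independent coins and finite communication. For any $\delta'>0$, every adaptive interleaving of them is private with parameters*
$$\Big(\varepsilon_1\sqrt{2n\log(1/\delta')}+n\varepsilon_1(e^{\varepsilon_1}-1),\ \ n\delta_1+\delta'\Big).$$

**Lemma 1** (Subsampling, see [28]). *If the laws $A,B,B'$ are pairwise $\approx_{1,\delta}$, then $(1-q)A+qB\approx_{2q,q\delta}(1-q)A+qB'$.*

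*Proof.* We have $B(E)-B'(E)\le(e-1)\min\{A(E),B'(E)\}+\delta$. The minimum is at most $(1-q)A(E)+qB'(E)$. Multiply by $q$ and use symmetry. ∎

Next, let $P,P'$ be laws of bounded-length sequences over a finite alphabet. For a history $g$, let $P_g,P'_g$ be the laws of the next symbol, and put
$$z_g(o)=\log\frac{P_g(o)}{P'_g(o)},\qquad V_g=\sum_oP_g(o)z_g(o)^2 .$$
A history counts as a prefix of itself.

**Lemma 2.** *Let $L\ge1$. Mark some histories as bad for $P$ and some as bad for $P'$. Suppose each law reaches a history that is bad for it with probability at most $\delta'$. Suppose also that, whenever $g$ has no marked prefix, $P_g$ and $P'_g$ have the same support and*
$$|z_g|\le\frac1{24L},\qquad \sum_{g'\text{ prefix of }g}V_{g'}\le\frac1{24L}.$$
*Then $P\approx_{1,\,4\delta'+e^{-L}}P'$.*

*Proof.* Stop at the first marked history, and let $\Lambda$ be the log-likelihood ratio of the stopped sequence. We use $e^x\le1+x+x^2$ for $|x|\le1$.

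Under $P_g$ we have $\mathbb Ee^{-z_g}=1$, so $\mathbb Ez_g\le V_g$, and therefore $\mathbb Ee^{2Lz_g}\le e^{8L^2V_g}$. Hence $\mathbb Ee^{2L\Lambda}\le e^L$ and $P(\Lambda>1)\le e^{-L}$. Thus $P(E)\le eP'(E)+e^{-L}$ for events of the stopped sequence.

For a general event $E$, apply this to "$E$ occurs with no stop, or the stop is at a history bad for $P'$." Adding the probability of a stop that is bad for $P$ gives
$$P(E)\le\delta'+e\,(P'(E)+\delta')+e^{-L}.$$
Exchanging the laws multiplies $V_g$ by at most $3$, which the estimate of $\mathbb Ee^{2L\Lambda}$ allows. ∎

### B. Online Learning

**Definition 2** (Cover). *A rule $f$ maps each context history $(x_1,\dots,x_t)$ to a forecast $f_t\in[0,1]$. A finite set $F$ of rules is an $s$-cover of a class $\mathcal U$ if, for all $u\in\mathcal U$ and all $x_1,\dots,x_T$, some $f\in F$ has $|f_t-u(x_t)|\le s$ for every $t$.*

Any sup-norm net is a cover. Bounded linear models that use $k$ of $d$ bounded features have a $T^{-1/2}$-cover with $\log|F|=O(k\log(dT))$. Two-valued classes of Littlestone dimension $\ell$ have a $0$-cover with $\log|F|\le\ell\log(eT)$ [29].

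**Fact 2** (Ville's inequality). *Let $\xi_t$ be adapted and $c_t$ predictable, with $\mathbb E[e^{\xi_t}\mid\text{past}]\le e^{c_t}$. With probability at least $1-e^{-L}$, all partial sums satisfy $\sum\xi_t\le\sum c_t+L$.*

In particular, consider successive events with conditional probabilities $p_t$. With probability at least $1-e^{-L}$,
$$\#\{\text{events that occur}\}\ge\tfrac12\textstyle\sum_tp_t-L. \tag{1}$$

**Fact 3** (Dual Doob inequality [30]). *For nonnegative $Y_t$, not necessarily adapted, a filtration $(\mathcal G_t)$ and $p\ge1$, we have $\|\sum_t\mathbb E[Y_t\mid\mathcal G_t]\|_p\le p\,\|\sum_tY_t\|_p$.*

## IV. Problem Formulation

### A. System Model

Fix $\kappa\in(0,1/4]$ and a known class $\mathcal U$ of functions from a context space to $[\kappa,1-\kappa]$. A *repository* is a list $(u_1,\dots,u_K)\in\mathcal U^K$ of click functions, unknown to the vendor. In each round $t=1,\dots,T$:

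1. A context $x_t$ arrives.
2. The vendor shows a video $a_t\in[K]$.
3. A click $r_t\sim\mathrm{Bernoulli}(u_{a_t}(x_t))$ is observed.

As in [1], a video must be shown in every round.

### B. Performance Metric

We use a quantile benchmark, as in [31].

**Definition 3** (Regret). *For $\gamma\in(0,1]$, let $u^*(x)$ be the $\lceil\gamma K\rceil$-th largest of $u_1(x),\dots,u_K(x)$. Let $M_t$ be the click probability conditional on everything that precedes the draw of $a_t$. Define*
$$R_\gamma(T)=\mathbb E\sum_{t\le T}\big(u^*(x_t)-M_t\big)^+ .$$

This bounds $\mathbb E\sum_t(u^*(x_t)-r_t)$ from above. The top videos may be different at every context.

### C. Adversary Model and Design Goals

The *rival* stands for the coalition of all other vendors. It chooses each context from the past contexts and clicks, and it sees the transcript $(x_t,r_t)_{t\le T}$. It does not see $a_t$.

**Definition 4** (Repository privacy). *An algorithm is $(\varepsilon,\delta)$-repository private if, for every rival and every two repositories differing in one video, the transcript laws satisfy $P\approx_{\varepsilon,\delta}P'$.*

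Throughout, $0<\varepsilon\le1$ and $\delta\le1/4$. Constant click functions show that three features of the model are forced.

- **The benchmark cannot be the best video.** If all videos equal $\kappa$, more than $T/2$ clicks occur with probability at most $e^{-T/8}$. After one video is raised to $1-\kappa$, this probability is at most $e^{1-T/8}+\delta$. So the regret against that video is linear.
- **We need $\delta>0$.** Compare the probability of $T$ clicks under the all-$\kappa$ and all-$(1-\kappa)$ repositories. Pure privacy requires $K\varepsilon\ge T\log3$.
- **We need $\kappa>0$.** If all videos equal $0$, raising a suitable one to $1$ produces a click in round one with probability at least $1/K$. This forces $\delta\ge1/K$.

## V. Repository-Private Online Learning Algorithm for Video Recommendation

**Theorem 1.** *Let $F$ be an $s$-cover of $\mathcal U$, and put*
$$L=\log(100KT/\delta),\qquad h=\log|F|+s\sqrt T+L .$$
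*If $K\ge C\gamma^{-4}L^2h/\varepsilon$, then Algorithm 1 is $(\varepsilon,\delta)$-repository private. For every repository and every rival, it satisfies*
$$R_\gamma(T)\lesssim\gamma^{-5}Lh\sqrt T .$$

### A. Algorithm Description

For a sufficiently large constant $C_0$, set
$$\eta=\frac\gamma{500},\qquad m=\lceil C_0\eta^{-4}L^2h\rceil,\qquad\tau=\sqrt{\frac{mh}T},\qquad\omega=\frac{\eta^2}{16}.$$
We choose $C$ in Theorem 1 so that $K\ge4m/\varepsilon$. The constants hidden in Lemmas 3–7 do not depend on $C_0$.

> **Algorithm 1: Posterior Steering**
>
> 1. Split $[K]$ into $m$ fixed blocks whose sizes differ by at most one. Secretly draw one uniform video from each block, independently. Rename the selected videos $1,\dots,m$.
> 2. Initialize $\pi,\rho_1,\dots,\rho_m$ to the uniform distribution on $F$.
> 3. In each round, receive $x_t$ and run Phases 1–3.

We use the following concepts.

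- **Posteriors.** The distribution $\rho_j$ is the posterior of video $j$, and $\bar\rho=\frac1m\sum_j\rho_j$. The distribution $\pi$ is a public proxy for $\bar\rho$.
- **Values.** A *value* drawn from a distribution on $F$ is $v=f_t+\tau\xi$. Here $f$ has that distribution and $\xi$ is independent and uniform on $[-1,1]$.
- **Particles.** A *particle* is a pair $(j,v)$, with $j$ uniform on $[m]$ and $v$ a value drawn from $\rho_j$. Its law is $\mu$, and $\mathbb E_j$ denotes expectation over $v$ given $j$.

**Phase 1: Tracking a Public Target**

Let $\theta^+$ and $\theta^-$ be the smallest numbers that a value drawn from $\pi$ exceeds with probabilities $3\eta$ and $8\eta$, respectively. Put $\varphi^\pm(f)=\mathbb P_\xi(f_t+\tau\xi>\theta^\pm)$.

There are five outcomes. Each of the four *tests* $\varphi\in\{\pm\varphi^+,\pm\varphi^-\}$ has score $\langle\bar\rho-\pi,\varphi\rangle$. The outcome *stop* has score $\eta$. Draw an outcome with probability proportional to $\exp(6L\cdot\text{score}/\eta)$.

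If a test $\varphi$ is drawn, update
$$\pi\leftarrow(1-\omega)\frac{\pi e^{\eta\varphi}}{\langle\pi,e^{\eta\varphi}\rangle}+\frac\omega{|F|}$$
and repeat the phase with recomputed thresholds. If *stop* is drawn, go to Phase 2. After $m^2$ updates in the whole run, every outcome is forced to be *stop*.

**Phase 2: Decision with Steering**

Define
$$\theta=\frac{\theta^++\theta^-}2,\qquad w=\theta^+-\theta^-,\qquad y=\frac{v-\theta}w,\qquad A=\min\{1,1/|y|\}.$$
Values have density at most $1/(2\tau)$, so
$$w\ge10\eta\tau. \tag{2}$$

Divide the particles into the regions $I_+=\{y>\frac12\}$, $I_0=\{|y|\le\frac12\}$ and $I_-=\{y<-\frac12\}$. Call $\mu$ *balanced* if all four test scores are at most $2\eta$. In that case
$$\mu(I_+)\ge\eta,\qquad\mu(I_0)\ge\eta,\qquad\mu(I_-)\ge1-10\eta. \tag{3}$$

**Lemma 3** (Steering). *To each balanced $\mu$ one can assign a function $c$, constant on each region and with values in $[0,1/\eta]$, such that $D=(\frac14+c)A$ satisfies*
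$$\int D\,d\mu=1,\qquad\int vD\,d\mu=\theta .$$
*If $\mu,\mu'$ are balanced for the same thresholds and within total variation distance $1/m$, then $|c-c'|\lesssim1/(\eta^2m)$.*

*Proof.* Put
$$a=\tfrac14\int A\,d\mu,\qquad y^*=-\frac1{4(1-a)}\int Ay\,d\mu .$$
Since $|Ay|\le1$, we have $|y^*|\le1/3$.

Define $Q_\pm$ by drawing a particle from $\mu(\cdot\mid I_\pm)$, keeping it with probability $A$, and otherwise replacing it by a draw from $\mu(\cdot\mid I_0)$. Let $y_\pm$ be the mean of $y$ under $Q_\pm$. For $y>\frac12$ we have $Ay-\frac12(1-A)\ge\frac12$. Hence $y_+\in[\frac12,\frac32]$, and likewise $y_-\in[-\frac32,-\frac12]$.

Set $p=(y^*-y_-)/(y_+-y_-)\in[0,1]$. The measure $(1-a)(pQ_++(1-p)Q_-)$ has density $cA$ with respect to $\mu$. With $A_\pm=\mathbb E_\mu[A\mid I_\pm]$, the values of $c/(1-a)$ on $I_+$, $I_-$ and $I_0$ are
$$\frac p{\mu(I_+)},\qquad\frac{1-p}{\mu(I_-)},\qquad\frac{p(1-A_+)+(1-p)(1-A_-)}{\mu(I_0)}.$$
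Adding $\frac14A\,d\mu$ gives a probability measure under which $y$ has mean zero.

For stability, (3) shows that the conditional means of $A$ and $Ay$ on each region change by $O(1/(\eta m))$. The same holds for $a$, $y^*$ and $y_\pm$, and for $p$ because $y_+-y_-\ge1$. Dividing by the masses of the regions gives the claim. ∎

The vendor draws a labelled particle $(j,v)$ and shows video $j$. The label *learn* has measure $\frac14A\,d\mu$, and the label *cover* has measure $cA\,d\mu$. If $\mu$ is unbalanced, the learning measure is unchanged and the cover traffic is uniform over the $m$ videos.

**Phase 3: Posterior Update**

If the label was *learn*, multiply $\rho_j(f)$ by $e^{-(f_t-r_t)^2}$ and normalize. If it was *cover*, do nothing.

### B. Algorithm Analysis

We may condition on the rival's coins, so assume that it is deterministic. In Lemmas 4–7, the selected videos are fixed. At the start of Phase 2 of round $t$, define
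$$\lambda_{j,t}=\frac{\mathbb E_jA}{4m},\qquad S_{j,t}=\mathbb E_{f\sim\rho_j}(f_t-u_j(x_t))^2,\qquad b_{j,t}=\mathbb E_j\big[\sqrt A\,|v-u_j(x_t)|\big].$$
Thus $\lambda_{j,t}$ is the probability that video $j$ learns. Put $X_j=\sum_t\lambda_{j,t}S_{j,t}$. Write $\bar X$ and $\bar b_t$ for the averages over $j$.

#### 1) Regret Bound

**Lemma 4.** *For every $j$, we have $\mathbb Ee^{X_j/6}\le e^h$ and $\sum_tb_{j,t}^2\le m(4X_j+h)$. The same bounds hold for $\bar X$ and $\bar b_t$.*

*Proof.* In a given round, write $u=u_j(x_t)$, $\Delta_f=f_t-u$ and
$$G_f=(f_t-r_t)^2-(u-r_t)^2=\Delta_f^2+2\Delta_f(u-r_t).$$
When video $j$ is shown, Hoeffding's lemma gives
$$\mathbb Ee^{-G_f}\le e^{-\Delta_f^2/2}\le1-\Delta_f^2/3,\qquad\mathbb Ee^{G_f}\le e^{3\Delta_f^2/2}\le1+4\Delta_f^2 .$$

Let $Z=\sum_f\exp(-\sum G_f)$, where the inner sum runs over the learning rounds of $j$ so far. Its summands are proportional to $\rho_j$. In conditional expectation, round $t$ therefore multiplies $Z$ by at most $1-\lambda_{j,t}S_{j,t}/3$. At the end of the run, $\mathbb E[Ze^{X_j/3}]\le|F|$.

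Some rule has $|\Delta_f|\le s$ in all rounds, so
$$1/Z\le\sum_f\exp\Big(\sum G_f\mathbf 1\{|\Delta_f|\le s\}\Big).$$
Since $\lambda_{j,t}\le1/(4m)$ and $m\ge s\sqrt T$, this gives $\mathbb E[1/Z]\le|F|e^{s^2T/m}\le e^h$. The first claim follows by Cauchy–Schwarz.

Cauchy–Schwarz also gives
$$b_{j,t}^2\le(\mathbb E_jA)(S_{j,t}+\tau^2)\le4m\lambda_{j,t}S_{j,t}+\tau^2 .$$
Sum over $t$ and use $T\tau^2=mh$. The claims for the averages follow by Jensen's inequality. ∎

Call a Phase 1 draw *accurate* if its score is within $\eta/2$ of the largest score. An accurate test has score at least $\eta/2$. At an accurate *stop*, all tests have score at most $3\eta/2$.

**Lemma 5** (Tracking). *There are $N\lesssim h^2/\eta^2$ and an event $\mathcal E$ of probability at least $1-3e^{-L}$ on which $\bar X\le12h$, every draw is unforced and accurate, and at most $N$ updates of $\pi$ occur.*

*Proof.* By Lemma 4, $\mathbb P(\bar X>12h)\le e^{-L}$. There are at most $T+m^2$ unforced draws, each inaccurate with probability at most $4e^{-3L}$. So all of them are accurate except with probability $e^{-L}$.

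Consider the potential $\Phi=\langle\bar\rho,\log(1/\pi)\rangle$. Since $\pi\ge\omega/|F|$ and $1/\omega\le m\le e^L$, both $\log(1/\pi)$ and $\Phi$ lie in $[0,h]$. By Hoeffding's lemma, an accurate update changes $\Phi$ by at most
$$-\eta\langle\bar\rho-\pi,\varphi\rangle+\eta^2/8+2\omega\le-\eta^2/4 .$$

It remains to bound the increase of $\Phi$ caused by learning. Suppose that video $j$ learns, and let $\rho_j^+$ be its new posterior. We have $|G_f|\le\min\{1,2|\Delta_f|\}$, so Taylor expansion gives
$$\rho_j^+(f)-\rho_j(f)=\rho_j(f)\big[\langle\rho_j,G\rangle-G_f+O(\Delta_f^2+S_{j,t})\big].$$
Since $\mathbb EG_f=\Delta_f^2$, it follows that
$$\|\rho_j^+-\rho_j\|_1\lesssim\sqrt{S_{j,t}},\qquad\|\mathbb E\rho_j^+-\rho_j\|_1\lesssim S_{j,t}.$$

Write the change of $\Phi$ in Phase 3 as $(h/m)\xi_t$, so that $|\xi_t|\le1$. Conditionally on the state before Phase 2,
$$\mathbb Ee^{\xi_t}\le1+\mathbb E\xi_t+\mathbb E\xi_t^2\le\exp\Big(C\sum_j\lambda_{j,t}S_{j,t}\Big).$$
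By Fact 2, $\sum_t\xi_t\le Cm\bar X+L$ except with probability $e^{-L}$. Learning then raises $\Phi$ by $O(h^2)$ in total, so there are $O(h^2/\eta^2)$ updates. This is less than $m^2$, so no draw is forced. ∎

By Lemma 3, the click probability in a balanced round has two expressions:
$$M_t=\frac1m\sum_j\mathbb E_j[u_j(x_t)D]=\theta+\frac1m\sum_j\mathbb E_j[(u_j(x_t)-v)D]. \tag{4}$$

**Lemma 6.** *Suppose that $\mu$ is balanced and at least $20\eta m$ selected videos have $u_j(x_t)\ge u^*(x_t)$. Then*
$$u^*(x_t)-M_t\lesssim\frac{\bar b_t}\eta+\frac{\bar b_t^2}{\eta^3\tau}.$$

*Proof.* Since $D\le2\sqrt A/\eta$, equation (4) gives $|M_t-\theta|\le2\bar b_t/\eta$.

Suppose that $\Delta=u^*(x_t)-\theta>0$. By (3), particles of total mass at least $10\eta$ lie in $I_-$ and belong to videos with $u_j(x_t)\ge u^*(x_t)$. For such a particle, put $z=\theta-v>w/2$. Then
$$\sqrt A\,|v-u_j(x_t)|\ge\sqrt{\frac w{2z}}\,(z+\Delta)\ge\sqrt{2w\Delta}.$$
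Hence $\bar b_t\ge10\eta\sqrt{2w\Delta}$. Now apply (2). ∎

#### 2) Differential Privacy

**Lemma 7.** *Replacing one selected video changes the transcript law by at most $\approx_{1,\delta_0}$, where $\delta_0=21e^{-L}$.*

*Proof.* Let video $i$ be replaced. We prove the claim for an extended transcript, which records every Phase 1 outcome and every pair $(\ell_t,r_t)$. Here $\ell_t=j$ if a video $j\ne i$ is shown with the label *learn*, and $\ell_t=\bot$ otherwise. The learning rounds of video $i$ thus stay mixed with the cover traffic.

Let $P,P'$ be the two laws of the extended transcript. A history $g$ determines the context, $\pi$, the thresholds, and all $\rho_j$ with $j\ne i$. The next-symbol laws are averages over the hidden posterior $\rho_i$. Any two choices of $\rho_i$ give particle laws within total variation distance $1/m$, and scores within $1/m$.

*Phase 1 symbols.* Forced draws contribute nothing. For the others, put $\zeta=6L/(\eta m)$, and let $p_g$ be the $P_g$-probability of drawing a test.

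Changing $\rho_i$ multiplies each test weight by a factor in $[e^{-\zeta},e^\zeta]$ and leaves the weight of *stop* unchanged. So the probabilities of each test, over all choices of $\rho_i$, are within a factor $e^{2\zeta}$ of one another. The normalizing sums, and hence the probabilities of *stop*, are within a factor $1+O(\zeta p_g)$. Both statements survive averaging. Therefore
$$|z_g|\lesssim\zeta,\qquad V_g\lesssim\zeta^2p_g. \tag{5}$$

*Phase 2 symbols.* Suppose that $\mu$ is balanced for every choice of $\rho_i$. For $j\ne i$, the probability $\lambda_{j,t}$ is determined by $g$. Thus the symbols $(j,0)$ and $(j,1)$ have identical probabilities under both laws.

The symbols $(\bot,0)$ and $(\bot,1)$ each have probability at least $3\kappa/4$. Their probabilities differ between the two laws by $\pm(\mathbb E[M_t\mid g]-\mathbb E'[M_t\mid g])$.

Put $b_{-i,t}=\frac1m\sum_{j\ne i}b_{j,t}$, which is determined by $g$. Fix a hidden posterior under each law. Lemma 3 gives $|D-D'|\lesssim A/(\eta^2m)$ and $D,D'\le2A/\eta$. The two expressions in (4) then yield, respectively,
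$$|M_t-M_t'|\lesssim\frac1{\eta^2m},\qquad|M_t-M_t'|\lesssim\frac{b_{-i,t}+b_{i,t}+b'_{i,t}}{\eta^2m}.$$
After averaging over the hidden posteriors,
$$|z_g|\lesssim\frac1{\eta^2m},\qquad V_g\lesssim\frac{b_{-i,t}^2+\mathbb E[b_{i,t}^2\mid g]+\mathbb E'[b_{i,t}^2\mid g]}{\eta^4m^2}. \tag{6}$$

*Bad histories.* For a large constant $C_1$, mark $g$ as bad for $P$ if any of the following holds.

- (a) Phase 2 comes next, and $\mu$ is unbalanced for some choice of $\rho_i$.
- (b) The sum of $p_{g'}$, over prefixes $g'$ that precede a Phase 1 draw, exceeds $2(N+L)$.
- (c) The sum of $b_{-i,t}^2+\mathbb E[b_{i,t}^2\mid g']$, over prefixes $g'$ that precede Phase 2, exceeds $C_1Lmh$.

Define badness for $P'$ in the same way, using $P'$.

On $\mathcal E$, case (a) never occurs, because the actual scores are at most $3\eta/2$ and $1/m\le\eta/2$. By (1), case (b) occurs together with $\mathcal E$ with probability at most $e^{-L}$.

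For (c), Lemma 4 gives $\sum_tb_{-i,t}^2\le49mh$ on $\mathcal E$. It also gives $\|X_i\|_L\lesssim h$, since $L\le h$. Let $\mathcal G_t$ be generated by the extended history before Phase 2 of round $t$. By Fact 3,
$$\Big\|\sum_t\mathbb E[b_{i,t}^2\mid\mathcal G_t]\Big\|_L\lesssim Lmh .$$
Markov's inequality shows that (c) occurs together with $\mathcal E$ with probability at most $e^{-L}$. Each law therefore reaches its bad histories with probability at most $5e^{-L}$.

*Total loss.* On a history with no marked prefix, (5) and (6) give $|z_g|\lesssim1/(C_0L)$ and
$$\sum_{g'\text{ prefix of }g}V_{g'}\lesssim\frac{L^2h^2}{\eta^4m^2}+\frac{Lh}{\eta^4m}\lesssim\frac1{C_0L}.$$
For large $C_0$, Lemma 2 applies with $\delta'=5e^{-L}$. ∎

Privacy also stops the rival from finding contexts at which the selected videos are unrepresentative.

**Lemma 8.** *For each $t$, with probability $1-O(1/T)$ over the selection and the run, at least $20\eta m$ selected videos have $u_j(x_t)\ge u^*(x_t)$.*

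*Proof.* Let $W$ be the set of all videos whose click probability at $x_t$ is at least $u^*(x_t)$. Let $\beta_j$ be the fraction of block $j$ that lies in $W$. Blocks have size at most $2K/m$, so $\sum_j\beta_j\ge\gamma m/2$.

Let $J_j$ be the video selected from block $j$, and put $p_j=\mathbb P(J_j\in W\mid x_t,J_{<j})$. Take an independent copy $\tilde J_j$ of $J_j$. Exchanging the two copies and applying Lemma 7 shows that
$$(x_t,J_{<j},\tilde J_j)\approx_{1,\delta_0}(x_t,J_{<j},J_j).$$
Apply this to the event that the last coordinate lies in $W$ and $\beta_j>ep_j$. We obtain $\mathbb E(\beta_j-ep_j)^+\le\delta_0$.

By Markov's inequality, $\sum_jp_j\ge\gamma m/(4e)$ except with probability $4\delta_0/\gamma$. By (1), outside a further event of probability $e^{-L}$, the number of selected videos in $W$ is at least
$$\gamma m/(8e)-L\ge\gamma m/25=20\eta m .$$
Both failure probabilities are $O(1/T)$, since $K\ge1/\gamma$. ∎

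*Proof of Theorem 1.* The replaced video is selected with probability $q\le2m/K\le\varepsilon/2$. Consider the transcript law given that it is not selected, and the two laws given that it is. By Lemma 7, these are pairwise $\approx_{1,\delta_0}$. Lemma 1 gives $(\varepsilon,\delta)$-repository privacy.

Rounds in which $\mathcal E$ or the conclusion of Lemma 8 fails contribute $O(1)$ expected regret. Lemma 4 gives $\mathbb E\sum_t\bar b_t^2\le25mh$. By Lemma 6 and Cauchy–Schwarz,
$$R_\gamma(T)\lesssim1+\frac{\sqrt{mhT}}\eta+\frac{mh}{\eta^3\tau}\lesssim\eta^{-3}\sqrt{mhT}\lesssim\gamma^{-5}Lh\sqrt T .\qquad∎$$

## VI. Repository Privacy with Context Space Partition

We now turn to the similarity model of [1]. For $\alpha\in(0,1]$, let $\mathcal H_{d,\alpha}$ consist of all $u:[0,1]^d\to[\kappa,1-\kappa]$ with $|u(x)-u(x')|\le\|x-x'\|_\infty^\alpha$. Here it pays to select videos independently in different parts of the context space.

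**Theorem 2.** *Let $L=\log(100KT/\delta)$, and suppose that*
$$K\ge C\gamma^{-4}L^{7/2}\,T^{d/(4\alpha+2d)}/\varepsilon .$$
*Then there is an $(\varepsilon,\delta)$-repository private algorithm for $\mathcal H_{d,\alpha}$ that satisfies, against every rival,*
$$R_\gamma(T)\lesssim\gamma^{-5}L^2\,T^{(\alpha+d)/(2\alpha+d)} .$$

*Proof.* Put $n=\lceil T^{1/(2\alpha+d)}\rceil$ and $T_0=\lceil n^{2\alpha}\rceil$. Partition the context space into $n^d$ cubes of side $1/n$. Serve each cube by an independent copy of Algorithm 1 with horizon $T_0$, and start a new copy whenever one is exhausted. At most $n^d+T/T_0\le2n^d$ copies are used. Give each the privacy parameters
$$\varepsilon_1=\frac\varepsilon{8\sqrt{n^dL}},\qquad\delta_1=\frac\delta{4n^d}.$$

On one cube, the multiples of $n^{-\alpha}$ in $[0,1]$ form a $2n^{-\alpha}$-cover. So each copy has $h\lesssim L$, and our assumption on $K$ implies the hypothesis of Theorem 1.

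A deterministic rival can generate only finitely many contexts, so Fact 1 applies. With $\delta'=\delta/2$, it gives $(\varepsilon,\delta)$-privacy.

For one copy, the rival and all other copies together act as a randomized rival. An unfinished copy can be padded with extra rounds, because the summands in Definition 3 are nonnegative. Each copy therefore has regret $O(\gamma^{-5}L^2n^\alpha)$. Summing over the copies proves the bound. ∎

The exponent $(\alpha+d)/(2\alpha+d)$ is minimax for two arms without privacy [32]. It is therefore optimal here for $\gamma\le1/4$, since a repository may consist of nearly equal numbers of copies of two videos.

## VII. Lower Bounds and Analysis

The bounds in this section assume nothing about regret, and their rivals choose contexts without looking at clicks. Throughout, assume $0<\delta\le(100KT)^{-2}$. We use a standard estimate.

**Lemma 9.** *If real random variables satisfy $Z\approx_{\varepsilon,\delta}Z'$ and $\mathbb EZ'=0$, then*
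$$\mathbb EZ\le2\varepsilon\|Z'\|_2+2\sqrt\delta\,(\|Z\|_2+\|Z'\|_2).$$

*Proof.* For $z>0$,
$$\mathbb P(Z>z)\le e^\varepsilon\mathbb P(Z'>z)+\min\{\delta,\|Z\|_2^2/z^2\}.$$
Integration gives $\mathbb EZ^+\le e^\varepsilon\mathbb E(Z')^++2\sqrt\delta\|Z\|_2$. Similarly, $\mathbb EZ^-\ge e^{-\varepsilon}\mathbb E(Z')^--2\sqrt\delta\|Z'\|_2$. Subtract, using $\mathbb E(Z')^\pm=\frac12\mathbb E|Z'|$ and $\sinh\varepsilon\le2\varepsilon$. ∎

### A. General Classes

For $\sigma\subseteq[d]$ and $x\in\{\pm1\}^d$, let $\chi_\sigma(x)=\prod_{l\in\sigma}x_l$. Let $\mathcal P_{d,s}$ consist of the constant $\frac12$ and the functions $\frac12+s\chi_\sigma$.

**Theorem 3.** *Let $T^{-1/2}\le s\le1/4$ and $d\ge10\log(T/\delta)$. Every $(\varepsilon,\delta)$-repository private algorithm for $\mathcal P_{d,s}$ has*
$$K\gtrsim\frac1\varepsilon\min\Big\{\frac d{\sqrt{\log(1/\delta)}},\ s\sqrt T\Big\}.$$

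The reason is that a rival who knows $\sigma$ notices the odd video long before the vendor can.

*Proof.* Contexts are independent and uniform. Put
$$n=\Big\lfloor\frac d{16s^2}\Big\rfloor,\qquad T'=\min\Big\{T,\Big\lfloor\frac{n^2s^2}{8\log(1/\delta)}\Big\rfloor\Big\}.$$
The hypotheses give $n\ge d/(32s^2)$ and $T'\ge1$. Consider the first $T'$ rounds, and let $N_i$ count the plays of video $i$. Under $P_0$, all videos equal $\frac12$. Under $P_\sigma$, video $i$ is replaced by $\frac12+s\chi_\sigma$. Let $\bar P$ be the average of the laws $P_\sigma$.

*Step 1: The vendor cannot notice the change.* Stop the whole process, including the vendor's choices, just after the $n$-th play of video $i$. The likelihood ratio $\Lambda_\sigma$ of $P_\sigma$ to $P_0$ is a product of at most $n$ factors $1+2s\chi_\sigma(x_t)(2r_t-1)$. At every time,
$$\mathbb E_0\Lambda_\sigma^2\le(1+4s^2)^n\le e^{d/4}.$$

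The likelihood ratio of $\bar P$ is the martingale $\Lambda=2^{-d}\sum_\sigma\Lambda_\sigma$. Whatever the vendor plays, its increment in round $t$ has absolute value at most
$$\Big|2^{-d}\sum_\sigma\Lambda_\sigma(t-1)\chi_\sigma(x_t)\Big|.$$
The characters are orthonormal and $x_t$ is fresh. Hence $\mathbb E_0(\Lambda-1)^2\le T2^{-d}e^{d/4}\le\delta^2$. The stopped laws are thus within total variation distance $\delta$.

*Step 2: Privacy limits the plays of video $i$.* Put $Z=\sum_{t\le T'}\chi_\sigma(x_t)(2r_t-1)$. Under $P_0$, this is a sum of independent fair signs. Under $P_\sigma$, the difference $Z-2sN_i$ is a sum of martingale differences, each with conditional range of length $2$. Lemma 9 gives
$$2s\,\mathbb E_\sigma N_i=\mathbb E_\sigma Z\le2\varepsilon\sqrt{T'}+4\sqrt\delta\,T'. \tag{7}$$

Let $z=\sqrt{2T'\log(1/\delta)}$, so that $z\le ns/2$. If $N_i\ge n$, then $Z\ge z$ or $Z-2sN_i\le-z$. The Azuma–Hoeffding inequality and privacy give
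$$P_\sigma(N_i\ge n)\le(e\delta+\delta)+\delta\le5\delta .$$

*Step 3: Some video must be played.* Both $\min\{N_i,n\}$ and the event $\{N_i\ge n\}$ are determined by the stopped process. So $P_0(N_i\ge n)\le6\delta$, and by (7),
$$\mathbb E_0N_i\le\frac{\varepsilon\sqrt{T'}+2\sqrt\delta\,T'}s+7\delta T'.$$
Sum over $i$ and use $\sum_iN_i=T'$. The terms containing $\delta$ total at most $T'/2$. Hence $K\ge s\sqrt{T'}/(2\varepsilon)$, which gives the claim. ∎

The class $\mathcal P_{d,s}$ has a $0$-cover with $\log|F|\le d$, and an $s$-cover with one element. For fixed $\gamma$, Theorem 1 therefore needs $\tilde O(\min\{d,s\sqrt T\}/\varepsilon)$ videos, which matches Theorem 3. So neither $\log|F|$ nor $s\sqrt T$ can be improved in Theorem 1. Taking $d$ large also shows that the square-root law cannot be beaten without structure.

### B. Hölder Classes

**Theorem 4.** *For $T\ge17$, every $(\varepsilon,\delta)$-repository private algorithm for $\mathcal H_{d,\alpha}$ has $K\gtrsim T^{d/(4\alpha+2d)}/\varepsilon$.*

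*Proof.* Put $n=\lfloor(T/17)^{1/(2\alpha+d)}\rfloor$ and $s=n^{-\alpha}/4$. The rival submits each of $n^d$ grid points, spaced $1/n$ apart, exactly $\lceil s^{-2}\rceil$ times. This takes at most $T$ rounds. At grid point $l$, let $g_l\in\{-1,0,1\}$ be the sign of the number of clicks minus the number of non-clicks.

Draw independent angles $\phi_l$, uniform on $(-\pi/2,\pi/2)$. Given the angles, draw independent signs $z_{il}$ with mean $\sin\phi_l$. Give video $i$ the value $\frac12+sz_{il}$ at grid point $l$. These values satisfy the Hölder condition. McShane's extension, clipped to $[\frac14,\frac34]$, gives a function $u_i\in\mathcal H_{d,\alpha}$ that depends only on the signs of video $i$.

Let $G_l(\phi)=\mathbb E[g_l\mid\phi_l=\phi]$, which is a polynomial in $\sin\phi$. At $\phi=\pm\pi/2$, all videos agree at point $l$. The clicks there are then independent with mean $\frac12\pm s$, whatever the vendor does. Hoeffding's inequality gives
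$$G_l(\pi/2)-G_l(-\pi/2)\ge2(1-2e^{-2})\ge1 .$$

The score of $z_{il}$ with respect to $\phi_l$ is $\psi_{il}=(z_{il}-\sin\phi_l)/\cos\phi_l$. It has conditional mean zero and variance one, and
$$G_l'(\phi)=\mathbb E\Big[g_l\sum_i\psi_{il}\,\Big|\,\phi_l=\phi\Big].$$
Put $Z_i=\sum_lg_l\psi_{il}$. Integrating over $\phi$ and summing over $l$ gives $\sum_i\mathbb EZ_i\ge n^d/\pi$. Also $\|Z_i\|_2\le n^d$.

Define $Z_i'$ with the same scores, but with the transcript of a repository in which the signs of video $i$ are redrawn given the angles. Privacy gives $Z_i\approx_{\varepsilon,\delta}Z_i'$. Conditional independence gives $\mathbb EZ_i'=0$ and $\|Z_i'\|_2\le n^{d/2}$. By Lemma 9,
$$n^d/\pi\le K\big(2\varepsilon n^{d/2}+4\sqrt\delta\,n^d\big).$$
Since $4K\sqrt\delta\le1/25$, we conclude that $K\gtrsim n^{d/2}/\varepsilon$. ∎

## VIII. Conclusion

We have shown that a vendor can learn its videos from public clicks while those clicks reveal almost nothing about any one video. For a fixed quantile, the worst-case repository size over finite classes of a given cardinality is $\tilde\Theta(\min\{\log|F|,\sqrt T\}/\varepsilon)$. In the Hölder model, the critical size is $\tilde\Theta(T^{d/(4\alpha+2d)}/\varepsilon)$. Up to logarithms, privacy there is either impossible or compatible with the optimal non-private regret.

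We do not claim that the powers of $\gamma$ and $L$, or the dependence of the regret on $h$, are optimal. Algorithm 1 stores distributions on $F$, so it is efficient only for small covers, such as those of Section VI. Protecting users' contexts is a separate requirement that we have not treated.
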